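# Inference with sums of dense and sparse signals: the root-$n$ boundary and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a treatment effect in a Gaussian linear model with more controls than observations. In both the outcome and the treatment equation, the coefficient vector is the sum of an $s$-sparse vector and a dense vector of norm at most $r$. The covariance $\Sigma$ of the controls is unknown. Under mild regularity conditions, root-$n$ inference is possible if and only if $s\log p\lesssim\sqrt n$ and $r^2(\sqrt n\|\Sigma\|\wedge\varphi)\lesssim1$. Here $\varphi$ is the Frobenius norm of $\Sigma$ after its $n/4$ leading eigenvalues are removed. A double lava estimator, whose ridge penalty may be negative, gives valid normal confidence intervals inside this region. Outside it we find the minimax rate, which is attained by extrapolating lava across penalty levels. For example, with $p=2n$, $r=1$ and $\|\Sigma\|\le1$, the rate is $1/\log^2n$, against $n^{-1/2}$ for known $\Sigma$. Knowing $\Sigma$ up to any fixed relative error does not restore the root-$n$ rate. The lower bounds rest on a family of priors whose marginal likelihood has a closed form.

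## 1. Introduction

Inference with many controls is well understood when their coefficients are sparse. Double selection and debiased lasso methods give root-$n$ confidence intervals if $s\log p$ is small relative to $\sqrt n$ (Belloni et al., 2014; Zhang and Zhang, 2014). This requirement cannot in general be weakened (Cai and Guo, 2017). When the coefficients are dense and $p$ is proportional to $n$, root-$n$ estimation is also possible, provided the covariance of the controls is known (Dicker, 2014; Chen et al., 2024).

Chernozhukov, Hansen and Liao (2017), henceforth CHL, argued that a signal will often have both a few large entries and very many small ones. They introduced the lava estimator for such "sparse+dense" signals and bounded its prediction error. We ask how accurately a treatment effect can be learned under their model. We observe $n$ independent copies of $(Y,D,X)$, where
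$$Y=\alpha D+X'\theta+U,\qquad D=X'\gamma+V,\qquad X\sim N(0,\Sigma),\tag{1.1}$$
$\Sigma$ is unknown, and both $\theta$ and $\gamma$ belong to
$$\Theta(s,r)=\{\delta+\beta:\ \|\delta\|_0\le s,\ \|\beta\|\le r\}\subset\mathbb R^p .$$

Suppose the eigenvalues of $\Sigma$ are bounded by $\mu_1\ge\dots\ge\mu_p$. The answer depends on
$$\varphi=\Big(\sum_{j>n/4}\mu_j^2\Big)^{1/2},\qquad \ell=\frac{\varphi}{\sqrt n},\qquad \nu=\mu_1\wedge\ell .\tag{1.2}$$

We obtain three results. First, under regularity conditions that cover bounded spectra, factor designs and polynomial decay, root-$n$ inference is possible exactly when $s\log p\lesssim\sqrt n$ and $r^2\nu\lesssim n^{-1/2}$.

Second, when $s\log p\le\sqrt n$ and $r^2\nu\le1$, the minimax rate is
$$\frac1{\sqrt n}+r^2\nu\left(1+\frac{\log_+(\sqrt n\,r^2\nu)}{\log(e\ell/\nu)}\right)^{-2}.\tag{1.3}$$
Theorem 3.5 states the conditions and also treats larger $s$.

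Third, when $p/n$ tends to a constant above one, root-$n$ inference with dense controls is possible if and only if $\Sigma$ is known up to an error that is polynomially small in $n$.

Earlier work on inference in sparse+dense models gives sufficient conditions under additional structure. Zhu and Bradic (2018) describe the problem as open and construct a test. Bradic et al. (2022) allow one equation to be dense if the other is sparse. Guo et al. (2022) treat a dense part generated by hidden confounders. Armstrong et al. (2020) derive optimal intervals conditional on the regressors, given a bound on a norm of $\theta$.

The closest work in technique concerns the residual variance in purely dense models with unknown $\Sigma$. Verzelen and Gassiat (2018) show that it cannot be estimated consistently when $p\ge n^{1+c}$. Kong and Valiant (2018) estimate it by combining unbiased moment estimates through a polynomial of degree $d$. Their bias is of order $d^{-2}$, and their variance bound carries a factor $d^{O(d)}$. They also give lower bounds on the exponent of the sample size needed for a fixed accuracy.

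We take the idea of polynomial bias reduction from Kong and Valiant; it is also related to higher-order influence functions (Robins et al., 2008). Our bounds allow a sparse component and unbounded eigenvalues, match up to constants, hold at every accuracy down to $n^{-1/2}$, and apply as soon as $p\ge(1+c)n$.

Section 2 treats a canonical model with nearly uncorrelated controls. Section 3 treats the general model, and Section 4 concludes. Proofs are collected in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $T_d$ for the Chebyshev polynomial of degree $d$. Fix $c_0\in(0,1/2)$. Throughout, $p\ge(1+c_0)n$ and $n$ exceeds a threshold depending on $c_0$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $c_0$. The symbols $Y,D,U,V$ and $X$ also denote the stacked $n$-vectors and the $n\times p$ design matrix.

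## 2. Inference in a canonical model

### 2.1. The measure of precision

In (1.1), $X$, $U\sim N(0,\sigma_u^2)$ and $V\sim N(0,\sigma_v^2)$ are independent. We assume $|\alpha|\le1$ and $\sigma_u^2,\sigma_v^2\in[1/2,2]$. For a class $\mathcal P$ of such laws, let
$$\mathcal R(\mathcal P)=\inf\Big\{h:\ \sup_{\mathrm P\in\mathcal P}\mathrm P(|\widehat\alpha-\alpha|>h)\le0.05\ \text{ for some estimator }\widehat\alpha\Big\}.$$
This is the half-length of the shortest honest 95% interval of fixed length.

### 2.2. Nearly uncorrelated controls

Let $\mathcal P_\epsilon$ consist of the laws with $\|\theta\|\le1$, $\|\gamma\|\le1$ and $\|\Sigma-I\|\le\epsilon$.

**Theorem 2.1 (The Price of an Inexactly Known Covariance).** *If $p\le n/c_0$ and $0<\epsilon\le1/2$, then*
$$c\,n^{-1/2+c/\log(1/\epsilon)}\ \le\ \mathcal R(\mathcal P_\epsilon)\ \le\ C\,n^{-1/2+C/\log(1/\epsilon)} .$$

**Remark 2.1.** When $p\le(1-c_0)n$, least squares attains the root-$n$ rate with no knowledge of $\Sigma$. The theorem shows that the situation changes abruptly above $p=n$. With $p=1.01n$ and $\Sigma$ known to within one percent, every honest interval is longer than $n^{-1/2}$ by a power of $n$. ∎

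## 3. Inference in the sparse+dense model

### 3.1. Definition of the class

Fix an *envelope* $\mu_1\ge\dots\ge\mu_p>0$. Let $\mathcal P(s,r,\mu)$ consist of the laws with $\theta,\gamma\in\Theta(s,r)$ such that, for every $j$, the $j$th largest eigenvalue of $\Sigma$ is at most $\mu_j$. Write $\mathcal R=\mathcal R(\mathcal P(s,r,\mu))$. With $\varphi,\ell,\nu$ as in (1.2), put
$$a=\frac{s\log p}{n},\qquad \bar a=a+\frac1{\sqrt n},\qquad b=r^2\nu,\qquad L(x)=1+\frac{\log_+(b/x)}{\log(e\ell/\nu)} .$$

### 3.2. A key characterization of the ridge transformation

Let $G=XX'/n$. CHL showed that the sparse part of lava is a lasso on data multiplied by the square root of $\lambda_2(G+\lambda_2I)^{-1}$. We normalize this matrix to have trace $n$ and allow the penalty to be negative. For $\kappa>0$, define
$$\mathsf K_\kappa=\kappa(G+tI)^{-1},\qquad \Sigma_\kappa=\kappa\Sigma(\Sigma+\kappa I)^{-1},$$
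where $t$ is the unique number above $-\lambda_{\min}(G)$ for which $\operatorname{tr}\mathsf K_\kappa=n$. Put $\kappa_1=400\ell$.

**Theorem 3.1 (The Transformed Design).** *Suppose $\Sigma$ obeys the envelope. With probability at least $1-Ce^{-cn}$, we have $\|\mathsf K_\kappa\|\le4$ for all $\kappa\ge\kappa_1$. Moreover, for every $\kappa\ge\kappa_1$, $v\in\mathbb R^p$ and $0<x\le1$,*
$$\mathrm P\Big(\big|n^{-1}v'X'\mathsf K_\kappa Xv-v'\Sigma_\kappa v\big|>x\,v'\Sigma_\kappa v\Big)\le Ce^{-cnx^2}.$$

This is a deterministic equivalent of the kind studied by Knowles and Yin (2017) and Cheng and Montanari (2024). We give a short proof of the version we need, which has relative error and permits $t<0$. It shows that the transformation leaves a dense signal of size
$$\beta'\Sigma_\kappa\beta\le(\kappa\wedge\mu_1)\|\beta\|^2.\tag{3.1}$$

**Remark 3.1 (Why the penalty may be negative).** Let $\Sigma$ be the identity plus a few factors, with $p/n$ large. Then $G\succeq pI/(2n)$ with high probability, so every $t\ge0$ corresponds to $\kappa\ge p/(2n)$. The optimal $\kappa$ is of order $\sqrt{p/n}$, which requires $t<0$. Negative ridge penalties have been studied for prediction by Kobak et al. (2020). ∎

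### 3.3. Double lava

Write $\mathsf K=\mathsf K_{\kappa_1}$ and $(\widetilde Y,\widetilde D,\widetilde X)=\mathsf K^{1/2}(Y,D,X)$. Let $\widehat W$ and $\widehat V$ be the residuals from sparse regressions of $\widetilde Y$ and $\widetilde D$ on $\widetilde X$. Define
$$\check\alpha=\frac{\widehat V'\widehat W}{\|\widehat V\|^2},\qquad \widehat{\mathrm{se}}^2=\frac{\|\widehat W-\check\alpha\widehat V\|^2}{\|\widehat V\|^2}\cdot\frac{\operatorname{tr}\mathsf K^2}{n^2}.$$

**Theorem 3.2 (Asymptotic Normality of Double Lava).** *Suppose $\sqrt n(a+b)\to0$. Then $(\check\alpha-\alpha)/\widehat{\mathrm{se}}\to N(0,1)$ and $\widehat{\mathrm{se}}=O_P(n^{-1/2})$, uniformly over $\mathcal P(s,r,\mu)$, in either of the following cases.*

1. *The sparse regressions are least squares subject to $\|\delta\|_0\le2s$.*
2. *They are lassos with penalty level $\lambda_1=C\sqrt{\log p/n}$ for a large $C$, $s\ge1$, and the class is restricted to $\Sigma\succeq c_0I$ with $\max_j\Sigma_{jj}\le1$.*

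The second version is a convex program and uses neither $s$ nor $r$.

### 3.4. Extrapolated lava

When $b\gg n^{-1/2}$, the bias (3.1) dominates. It would vanish at $\kappa=0$, which Theorem 3.1 does not reach. We therefore extrapolate from the $d$ levels $\kappa_j=\kappa_1(1+(j-1)/d)$, $j=1,\dots,d$.

**Lemma 3.1.** *For every $d\ge1$ there are weights with $\sum_j\omega_j=1$ and $\sum_j|\omega_j|\le(C\ell/\nu)^{d-1}$ such that, for every $\Sigma$ obeying the envelope,*
$$0\preceq\sum_{j=1}^d\omega_j\Sigma_{\kappa_j}\preceq\frac{800\,\nu}{d^2}\,I .$$

For a response vector $R$, let $S_j(\delta)=n^{-1}(R-X\delta)'\mathsf K_{\kappa_j}(R-X\delta)$. With $C_0$ a large constant, estimate the residual variance of $R$ by
$$\widehat\sigma_R^2=\inf\Big\{\sum_j\omega_jS_j(\delta):\ \|\delta\|_0\le2s,\ \ S_1(\delta)\le\min_{\|\delta'\|_0\le2s}S_1(\delta')+C_0(\bar a+b)\Big\}.$$
The extrapolated lava estimator is
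$$\widehat\alpha=\frac{\widehat\sigma^2_{Y+D}-\widehat\sigma^2_{Y-D}}{4(\widehat\sigma_D^2\vee\frac12)},\quad\text{truncated to }[-1,1].\tag{3.2}$$

**Theorem 3.3 (Deviation Bound for Extrapolated Lava).** *Let $b\le1$ and $d\le1+\log n$. For every envelope and every law in $\mathcal P(s,r,\mu)$, with probability at least $0.95$,*
$$|\widehat\alpha-\alpha|\lesssim\frac b{d^2}+\Big(\frac{C\ell}\nu\Big)^{d-1}\big(\bar a+\sqrt{\bar ab}\big).$$
*Consequently, $\mathcal R\lesssim\bar a+b/L(\bar a)^2$.*

### 3.5. Lower bounds

For integers $N$ with $(1+c_0)n\le N\le p$, put $\ell_N=\mu_N\sqrt{N/n}$. Since $\varphi^2\ge\frac34N\mu_N^2$, we always have $\ell_N\le2\ell$.

**Theorem 3.4 (Lower Bounds for Every Envelope).** *We have*
$$\mathcal R\gtrsim n^{-1/2}+\big(1\wedge n^{-1}s\log(1+p/s^2)\big),\tag{3.3}$$
*where the last term is zero if $s=0$. If $b\le1$, then for every such $N$, every integer $1\le d\le n^{1/4}$ and every $m\in[\mu_N,\ \mu_d\wedge\ell_N]$,*
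$$\mathcal R\gtrsim\min\Big\{\frac{r^2m}{d^2},\ \frac1{\sqrt n}\Big(\frac{e\ell_N}m\Big)^d\Big\}.\tag{3.4}$$

Bound (3.3) is standard; compare Cai and Guo (2017). The new bound is (3.4).

**Remark 3.2 (The idea of the proof).** We hide $d$ directions in an otherwise isotropic covariance. The prior is weighted so that it cancels the determinant in the Gaussian likelihood, and the hidden directions can then be integrated out exactly. Up to a small truncation error, the response given $X$ is $N(0,h(XX')^{-1})$ for a rational function $h$, while the residual variance is $1/h(0)$. The data reveal $h$ only on the spectrum of $XX'$, which stays away from zero when $p>n$. Estimation is therefore an extrapolation problem. ∎

### 3.6. The root-$n$ boundary and the minimax rate

We use two conditions on the envelope:

- **(C1)** $\max_N\ell_N\ge c_0\ell$.
- **(C2)** $\mu_{\lceil\log n\rceil}\ge c_0\nu$.

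The first says that some flat block of eigenvalues carries a fixed share of $\varphi$. The second says that $\log n$ eigenvalues are allowed to reach the level $\nu$.

**Theorem 3.5 (Boundary and Rate).** *Assume (C1).*

1. *Suppose $p\ge n^{1+c_0}$ or $s\le p^{1/2-c_0}$. Along any sequence of classes, $\mathcal R=O(n^{-1/2})$ if and only if*
$$s\log p=O(\sqrt n)\qquad\text{and}\qquad r^2\big(\sqrt n\,\mu_1\wedge\varphi\big)=O(1).$$
2. *Suppose (C2) holds, $a,b\le1$, and either $s\log p\le\sqrt n$ or $s\le p^{1/2-c_0}$. Then*
$$\bar a+\frac b{L(n^{-1/2})^2}\ \lesssim\ \mathcal R\ \lesssim\ \bar a+\frac b{L(\bar a)^2}.$$
*The two sides are of the same order if $s\log p\le\sqrt n$, if $b\le\bar a$, or if $b\ge n^{c_0}\bar a$.*

**Remark 3.3 (Examples).** Each envelope below satisfies (C1) for a suitable $c_0$.

| Envelope | Condition on the dense part for root-$n$ inference |
|---|---|
| Bounded: $\mu_j=1$ | $r^2\lesssim n^{-1/2}$ |
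| Factors: $\mu_j=p$ for $j\le k$, otherwise $1$, with $1\le k\le n/4$ | $r^2\lesssim p^{-1/2}$ |
| Decay: $\mu_j=j^{-q}$, $q>1/2$ | $r^2\lesssim n^{q-1/2}$ |
| Decay: $\mu_j=j^{-q}$, $0<q<1/2$ | $r^2\lesssim n^{-1/2}\vee p^{q-1/2}$ |

For the bounded envelope with $r=1$ and $s\log p\le\sqrt n$, the rate is $1\wedge\{\log(ep/n)/\log n\}^2$. The second row shows that a single factor of unknown strength makes inference harder when $p\gg n$.

In the third row with $r=1$, root-$n$ inference is possible for every $q>1/2$. Arguments that multiply two prediction errors need $q>1$, since the classical squared prediction rate on this ellipsoid is $n^{-q/(1+q)}$. ∎

## 4. Discussion

The effect of a dense component on inference is governed by the Frobenius norm of the tail of the spectrum. A suitably tuned lava transformation reaches the resulting root-$n$ boundary. Beyond the boundary, combining several transformations gains a squared logarithm, and no method gains more.

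Some cases remain open. The two bounds in Theorem 3.5(2) can differ, by at most a factor of order $\log^2n$, when $a\gg n^{-1/2}$ and $b/a$ grows more slowly than every power of $n$. We have not determined the sparse term when $s$ is of order $\sqrt p$ or larger. Extrapolated lava uses the values of $s$, $r$ and $\mu$, and it searches over supports when $s>0$. Finally, all our results assume Gaussian observations.

## Appendix A. Preliminaries

We use the following standard facts; see Boucheron et al. (2013) and Vershynin (2018). Here $Z$ has independent $N(0,1)$ entries.

- **(F1)** For $m_j\ge0$, $|\sum_jm_j(Z_j^2-1)|\le2\|m\|\sqrt x+2\|m\|_\infty x$ with probability at least $1-2e^{-x}$.
- **(F2)** If $Z$ is $k\times l$ with $k\ge l$, its singular values lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$.
- **(F3)** A $1$-Lipschitz function of $Z$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. If $Z$ has $n$ rows, then $\mathrm E\|ZB\|\le\sqrt n\|B\|+\|B\|_F$.
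- **(F4)** The norm of a quadratic form on $\mathbb R^k$ is at most twice its largest absolute value on a fixed set of $9^k$ unit vectors.
- **(F5)** If symmetric matrices $A,B$ differ by a matrix of rank $k$, and $\psi$ has total variation $V_\psi$, then $|\operatorname{tr}\psi(A)-\operatorname{tr}\psi(B)|\le kV_\psi$. This follows from interlacing.

For $y\ge1$ we have $y^d\le T_d(y)\le(2y)^d$, and $T_d(y)/y^d$ is nondecreasing.

Both the upper and the lower bounds reduce to the single equation
$$R=X'\vartheta+\xi,\qquad \xi\sim N(0,\sigma^2)\text{ independent of }X.\tag{A.1}$$

**Reduction for upper bounds.** Each of $D$ and $Y\pm D$ satisfies (A.1) with $\vartheta\in\Theta(2s,3r)$ and $\sigma^2\le10$. Moreover, $\sigma^2_{Y+D}-\sigma^2_{Y-D}=4\alpha\sigma_D^2$ and $\sigma_D^2\ge1/2$. Hence the error of (3.2) is at most a constant times the largest of the three variance errors.

**Reduction for lower bounds.** Take (A.1) with $\vartheta\in\Theta(s,r)$ and $\sigma^2\in[1/2,2]$. Draw an independent $R^*\sim N(0,1)$, and set $D=(R+R^*)/\sqrt2$ and $Y=(R-R^*)/\sqrt2$. Then (1.1) holds with
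$$\alpha=\frac{\sigma^2-1}{\sigma^2+1},\quad\gamma=\frac{\vartheta}{\sqrt2},\quad\theta=\frac{(1-\alpha)\vartheta}{\sqrt2},\quad\sigma_v^2=\frac{1+\sigma^2}2,\quad\sigma_u^2=\frac{2\sigma^2}{1+\sigma^2}.$$
These parameters are admissible because $|\alpha|\le1/3$.

Suppose two priors on (A.1) fix $\sigma^2$ at $\sigma_0^2$ and $\sigma_1^2$, and their marginal laws for the sample are within $1/2$ in total variation. An interval shorter than the gap in $\alpha$ would give a test with both error probabilities at most $0.05$, which is impossible. Thus
$$\mathcal R\gtrsim|\sigma_0^2-\sigma_1^2|.\tag{A.2}$$

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

By rotating and rescaling, assume that $\Sigma$ is diagonal with decreasing entries and that $\kappa=1$. Then $\ell\le1/400$. If $v'\Sigma_\kappa v=0$, then $Xv=0$, so we may assume $v'\Sigma_\kappa v=1$. Write
$$X=Z\Sigma^{1/2},\qquad \mathsf K=\mathsf K_\kappa,\qquad y=\mathsf KXv,\qquad f=v'X'\mathsf KXv/n.$$

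**Step 1: a good set.** Split the columns into $H=\{j\le n/2\}$ and its complement $T$. For $j\in T$ we have $(n/4)\mu_j^2\le\varphi^2$. Thus $\|\Sigma_T\|\le2\ell$, $\|\Sigma_T\|_F\le\sqrt n\ell$ and $v_T'\Sigma_Tv_T\le2$.

Put $G_H=X_HX_H'/n$ and $E=(X_TX_T'-\operatorname{tr}(\Sigma_T)I)/n$. Let $\mathcal G$ be the set of $Z$ for which
$$\|E\|\le40\ell,\qquad\|Z_T\Sigma_T\|\le6\sqrt n\ell,\qquad\|X_Tv_T\|\le3\sqrt n,$$
and the singular values of $Z_H$ lie in $[\sqrt n/4,2\sqrt n]$. The first bound follows from (F1) with $x=4n$ and (F4), and the others from (F2) and (F3). Hence $\mathrm P(\mathcal G^c)\le Ce^{-cn}$.

Let $\chi(Z)=(1-8\operatorname{dist}(Z,\mathcal G)/\sqrt n)_+$, with distance in Frobenius norm. Where $\chi>0$, we have $\|E\|\le42\ell\le1/8$, $\|Z_T\Sigma_T\|\le7\sqrt n\ell$ and $\|X_Tv_T\|\le4\sqrt n$. The singular values of $Z_H$ then lie in $[\sqrt n/8,3\sqrt n]$. The bounds below are on this set.

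**Step 2: deterministic bounds.** Write $\mathsf K^{-1}=G_H+E+\tau I$, where $\tau=t+\operatorname{tr}(\Sigma_T)/n$. All eigenvalues of this positive definite matrix are at least $\tau-1/8$, and at least $n/2$ of them are at most $\tau+1/8$. Since $\operatorname{tr}\mathsf K=n$, we get $3/8\le\tau\le9/8$. Therefore
$$\mathsf K^{-1}\succeq G_H+I/4,\qquad\|\mathsf K\|\le4,\qquad X_H'\mathsf KX_H\preceq nI .$$
This used only the bound on $E$, so the first claim of the theorem follows.

Let $w=(I+\Sigma)^{-1}v$, $g=\Sigma^{1/2}w$ and $h=\Sigma w$. Then $v=w+h$ and $\|g\|^2+\|h\|^2=h'v=1$. From $Xv=Z_Hg_H+X_H h_H+X_Tv_T$ we obtain $0\le f\le C$ and $\|y\|\le C\sqrt n$.

Next put $Q=\Sigma^{1/2}X'\mathsf K$ and $q=\Sigma^{1/2}(v-X'y/n)$. Their blocks satisfy
$$Q_T=\Sigma_TZ_T'\mathsf K,\qquad Z_HQ_H=n\{I-(E+\tau I)\mathsf K\},$$
$$q_T=\Sigma_T^{1/2}v_T-\Sigma_TZ_T'y/n,\qquad Z_Hq_H=(E+\tau I)y-X_Tv_T .$$
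Hence $\|Q\|\le C\sqrt n$ and $\|q\|\le C$.

**Step 3: derivatives.** The implicit function $t$ is smooth in $Z$. Differentiating $\operatorname{tr}\mathsf K=n$, then $y$ and $f$, in a direction $\dot Z$ gives
$$\dot t=-\frac{2\operatorname{tr}(\dot ZQ\mathsf K)}{n\operatorname{tr}\mathsf K^2},\qquad\dot y=\mathsf K\dot Zq-\frac{Q'\dot Z'y}n-\dot t\,\mathsf Ky,\qquad n\dot f=2y'\dot Zq-\dot t\|y\|^2 .$$
Since $\operatorname{tr}\mathsf K^2\ge n$ and $\|Q\mathsf K\|_F\le Cn$, we have $\|\nabla t\|_F\le C/n$ and $\|\nabla f\|_F\le C/\sqrt n$. Thus $\chi\cdot(f-1)$ is globally $C/\sqrt n$-Lipschitz.

**Step 4: the mean.** Consider the vector field $\Phi(Z)=yg'$. The formula for $\dot y$ gives
$$\operatorname{div}\Phi=(\operatorname{tr}\mathsf K)\,g'q-y'Q'g/n-\langle\nabla t,\mathsf Kyg'\rangle=n-y'Xh+O(1).$$
Also $\langle Z,\Phi\rangle=y'Xw$. Therefore $\langle Z,\Phi\rangle-\operatorname{div}\Phi=n(f-1)+O(1)$. Gaussian integration by parts gives
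$$\mathrm E\big[\chi\,(\langle Z,\Phi\rangle-\operatorname{div}\Phi)\big]=\mathrm E\langle\nabla\chi,\Phi\rangle=O(1).$$
So $|\mathrm E[\chi\cdot(f-1)]|\le C/n$. Apply (F3) to $\chi\cdot(f-1)$, and use $\chi=1$ on $\mathcal G$. ∎

### B.2. Uniform bounds over sparse directions

Fix $\vartheta$ and $\kappa\ge\kappa_1$. Let $\mathcal V_k$ be the union of the subspaces spanned by $\vartheta$ and $k$ coordinate vectors. There are at most $p^k$ of them. Put $x=C\sqrt{(k\log p+u)/n}$, where $u\ge1$, and suppose $x\le1$.

Apply Theorem 3.1 and (F4) on each subspace, with the inner product defined by $\Sigma_\kappa$. With probability at least $1-e^{-u}$,
$$\big|n^{-1}v'X'\mathsf K_\kappa Xv-v'\Sigma_\kappa v\big|\le x\,v'\Sigma_\kappa v\qquad\text{for all }v\in\mathcal V_k.\tag{B.1}$$

Now let $\xi\sim N(0,\sigma^2I_n)$ be independent of $X$, with $\sigma^2\le10$. Condition on $X$ with $\|\mathsf K_\kappa\|\le4$. Project $\xi$ on the image of each subspace under $\mathsf K_\kappa X$, and apply (F1). With probability at least $1-e^{-u}$,
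$$n^{-1}|\xi'\mathsf K_\kappa Xv|\le x\,\|\mathsf K_\kappa^{1/2}Xv\|/\sqrt n\qquad\text{for all }v\in\mathcal V_k.\tag{B.2}$$

### B.3. Proof of Theorem 3.2

We argue along an arbitrary sequence of laws in the class. Put $W=U+\alpha V$. Consider either reduced form equation, with noise $\xi\in\{V,W\}$, coefficient $\vartheta=\delta_0+\beta_0\in\Theta(2s,2r)$ and sparse fit $\widehat\delta$. Let $\rho=\widetilde X(\vartheta-\widehat\delta)$ and $B=\|\widetilde X\beta_0\|^2/n$. By Theorem 3.1 and (3.1), $B=O_P(b)$. We claim that
$$n^{-1}\big(\|\rho\|^2+|\rho'\mathsf K^{1/2}V|+|\rho'\mathsf K^{1/2}W|\big)=O_P(a+b+1/n).\tag{B.3}$$

In case 1, comparing $\widehat\delta$ with $\delta_0$ gives
$$\|\rho\|^2+2\rho'\mathsf K^{1/2}\xi\le nB+2\beta_0'X'\mathsf K\xi .$$
Both $\vartheta-\widehat\delta$ and $\beta_0$ lie in $\mathcal V_{2s}$, so (B.2) gives (B.3).

In case 2, we have $\kappa_1\ge c_0$, and hence $\Sigma_{\kappa_1}\succeq c_0I/2$. Take $k=\lfloor cn/\log p\rfloor$, so that $k/s\to\infty$. By (B.1) and Gaussian tail bounds, the following hold with probability tending to one:

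- $A=\widetilde X'\widetilde X/n-c_0I/4$ is nonnegative on $k$-sparse vectors, and $\max_jA_{jj}\le C$;
- $\|X'\mathsf KV\|_\infty\vee\|X'\mathsf KW\|_\infty\le n\lambda_1/4$.

We use the sampling argument of Oliveira (2016). Given $\Delta\ne0$, draw $j$ with probability $|\Delta_j|/\|\Delta\|_1$, and form $\|\Delta\|_1\operatorname{sign}(\Delta_j)$ times the $j$th coordinate vector. The average of $k$ independent copies is $k$-sparse and has mean $\Delta$. Taking the expectation of its quadratic form yields
$$\Delta'A\Delta\ge-C\|\Delta\|_1^2/(k-1).\tag{B.4}$$

Let $\Delta=\widehat\delta-\delta_0$, and let $J$ be the support of $\delta_0$. The lasso's basic inequality is
$$\|\rho\|^2/n+\lambda_1\|\Delta\|_1/2\le B+2\lambda_1\|\Delta_J\|_1 .$$
If $\|\Delta\|_1\ge8\|\Delta_J\|_1$, the last term can be absorbed on the left. Otherwise $\|\Delta\|_1\le8\sqrt{2s}\|\Delta\|$, and (B.4) gives $\|\Delta\|\lesssim\|\widetilde X\Delta\|/\sqrt n\le\|\rho\|/\sqrt n+\sqrt B$. In both cases,
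$$\|\rho\|^2/n+\lambda_1\|\Delta\|_1\lesssim B+s\lambda_1^2.$$
Finally, $|\rho'\mathsf K^{1/2}V|/n\le O_P(\sqrt{b/n})+\lambda_1\|\Delta\|_1$, and the same holds for $W$. This proves (B.3).

The right side of (B.3) is $o_P(n^{-1/2})$. Therefore
$$\widehat V'(\widehat W-\alpha\widehat V)=V'\mathsf KU+o_P(\sqrt n).$$
Given $(X,V)$, the variable $V'\mathsf KU$ is $N(0,\sigma_u^2V'\mathsf K^2V)$. On the event $\|\mathsf K\|\le4$ we have $n\le\operatorname{tr}\mathsf K^2\le4n$. Chebyshev's inequality and (B.3) then show that each of
$$\frac{V'\mathsf K^2V}{\sigma_v^2\operatorname{tr}\mathsf K^2},\qquad\frac{\|\widehat V\|^2}{n\sigma_v^2},\qquad\frac{\|\widehat W-\check\alpha\widehat V\|^2}{n\sigma_u^2}$$
tends to one in probability. The theorem follows. ∎

### B.4. Proof of Lemma 3.1

Let $P$ be a polynomial of degree less than $d$ with $P(0)=1$. By partial fractions,
$$F(x):=\frac{P(x)}{\prod_j(1+x/\kappa_j)}=\sum_j\frac{\omega_j}{1+x/\kappa_j},\qquad\omega_j=\frac{P(-\kappa_j)}{\prod_{i\ne j}(1-\kappa_j/\kappa_i)} .$$
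Thus $\sum_j\omega_j=1$ and $\sum_j\omega_j\Sigma_{\kappa_j}=\Sigma F(\Sigma)$. The denominator of $\omega_j$ is at least $(j-1)!(d-j)!/(2d)^{d-1}\ge(4e)^{-(d-1)}$ in absolute value. Hence
$$\sum_j|\omega_j|\le(8e)^{d-1}\max_j|P(-\kappa_j)|.\tag{B.5}$$

Put $\bar\kappa=2\kappa_1$, and choose
$$\Pi(z)=\frac{1-T_d(1-2z)}{2d^2z},\qquad z(x)=\frac{x(\mu_1+\bar\kappa)}{\mu_1(x+\bar\kappa)},\qquad P(x)=\Big(1+\frac x{\bar\kappa}\Big)^{d-1}\Pi(z(x)).$$
The polynomial $\Pi$ has degree $d-1$ and $\Pi(0)=1$. It satisfies $0\le\Pi(z)\le1/(d^2z)$ on $(0,1]$. For $0<x\le\mu_1$ we have $z(x)\in(0,1]$, so
$$0\le xF(x)\le\frac{x\bar\kappa}{x+\bar\kappa}\cdot\frac1{d^2z(x)}\le\frac{\bar\kappa\wedge\mu_1}{d^2}\le\frac{800\nu}{d^2}.$$

The absolute values of the coefficients of $\Pi$ sum to $(T_d(3)-1)/(2d^2)\le6^{d-1}$. Since $0<\kappa_j<\bar\kappa$, it follows that $|P(-\kappa_j)|\le\{6(1+\bar\kappa/\mu_1)\}^{d-1}$. Now apply (B.5). ∎

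### B.5. Proof of Theorem 3.3

We may assume that $\bar a$ is below a small constant, since otherwise the truncation in (3.2) gives the result. Consider (A.1) with $\vartheta=\delta_0+\beta_0\in\Theta(2s,3r)$. For a $2s$-sparse $\delta$, put $v=\vartheta-\delta$ and $|v|^2=v'\Sigma_{\kappa_1}v$. Note that $\Sigma_{\kappa_j}\preceq2\Sigma_{\kappa_1}$ and $|\beta_0|^2\lesssim b$.

Apply (B.1) and (B.2) with $u=\sqrt n$ at each of the $d$ levels. With probability tending to one, for all $j$ and $\delta$,
$$\big|S_j(\delta)-\xi'\mathsf K_{\kappa_j}\xi/n-v'\Sigma_{\kappa_j}v\big|\le C\sqrt{\bar a}\,(|v|+|v|^2).\tag{B.6}$$
In particular, $S_1(\delta)-\xi'\mathsf K_{\kappa_1}\xi/n$ lies between $|v|^2/2-C\bar a$ and $2|v|^2+C\bar a$. So $\delta_0$ is feasible when $C_0$ is large, and every feasible $\delta$ has $|v|^2\lesssim\bar a+b$.

The matrix $\mathsf M=\sum_j\omega_j\mathsf K_{\kappa_j}$ has trace $n$. On the event of Theorem 3.1 its norm is at most $4\|\omega\|_1$. By Chebyshev's inequality, $|\xi'\mathsf M\xi/n-\sigma^2|\lesssim\|\omega\|_1/\sqrt n$ with conditional probability at least $0.99$. Summing (B.6) with the weights $\omega_j$, every feasible $\delta$ satisfies
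$$\Big|\sum_j\omega_jS_j(\delta)-\sigma^2-v'\Big(\sum_j\omega_j\Sigma_{\kappa_j}\Big)v\Big|\lesssim\|\omega\|_1\big(\bar a+\sqrt{\bar ab}\big).$$
By Lemma 3.1, the quadratic form is nonnegative for every $\delta$ and is at most $Cb/d^2$ at $\delta_0$. This bounds $|\widehat\sigma_R^2-\sigma^2|$, and the reduction in Appendix A gives the first claim.

If $b\le\bar a$, take $d=1$. Otherwise, with $C\ge e$ the constant in that claim, take
$$d=1+\Big\lfloor\frac{\log(b/\bar a)}{4\log(C\ell/\nu)}\Big\rfloor\asymp L(\bar a).$$
The second term of the bound is then at most $2b(\bar a/b)^{1/4}\lesssim b/L(\bar a)^2$. ∎

### B.6. A lemma on indistinguishable priors

Consider (A.1) with $N\ge(1+c_0)n$ regressors. Define
$$x_-=\big(\sqrt N-\sqrt{(1+c_0/2)n}\big)^2,\quad x_+=N+6\sqrt{nN},\quad M=\frac{x_++x_-}2,\quad\varrho=\frac{x_++x_-}{x_+-x_-}.$$
We have $x_-\ge cN$ and $x_-\ge N-3\sqrt{nN}$. Therefore
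$$M\ge N,\qquad x_+\le2M,\qquad\varrho\ge\tfrac15\sqrt{N/n},\qquad\varrho-1\ge c\sqrt{N/n}.\tag{B.7}$$

**Lemma B.1.** *There is a constant $c_1>0$ with the following property. Let $\Lambda=1$ or $1<\Lambda\le\frac1{10}\sqrt{N/n}$, and let $d\le n^{1/4}$. For real $g_k$ and $\tau_k\in(0,\Lambda]\setminus\{1\}$, put*
$$g(\tau)=\sum_{k=1}^d\frac{g_k}{\tau-\tau_k},\qquad\Gamma=\sum_{k=1}^d\frac{|g_k|}{\tau_k^2}.$$
*Suppose that $\Lambda\Gamma\le c_1$, and that $|g(\tau)|\le c_1/(d\sqrt n)$ for all real $\tau$ with $|\tau-1|\ge\varrho$.*

*Then there are two priors, with $\sigma_0^{-2}=1$ and $\sigma_1^{-2}=1+g(0)$, whose marginal laws are within $1/2$ in total variation. Both are supported on*
$$\operatorname{rank}(\Sigma-I)\le d,\qquad0\prec\Sigma\preceq2\Lambda I,\qquad\|\vartheta\|^2\le C\Gamma.\tag{B.8}$$
*If all $\tau_k$ lie in $[1-\eta,1)$ with $\eta\le1/2$, we may also require $\|\Sigma^{-1}-I\|\le2\eta+C(\Gamma+n^{-1/4})$.*

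*Proof.* Note that $\Lambda^2n\le N$ and $|g(0)|\le\Lambda\Gamma\le c_1$.

**Step 1: the construction.** Put $x_k=M\tau_k/(\tau_k-1)$. Direct algebra gives
$$g\Big(\frac x{x-M}\Big)=g(0)+\sum_k\frac{g_k}{M\tau_k^2}\cdot\frac x{1-x/x_k},\tag{B.9}$$
where the left side is zero at $x=M$. Let $t_{0k}=(g_k)_+/(M\tau_k^2)$ and $t_{1k}=(-g_k)_+/(M\tau_k^2)$. Then $\sum_kt_{ik}\le\Gamma/M$ for $i=0,1$.

For $w=(w_1,\dots,w_d)$ with $w_k\in\mathbb R^N$, let $\zeta=\sum_k(t_{ik}|x_k|)^{1/2}w_k$. Define an unnormalized density by
$$q_i(X,R,w)=\exp\Big\{-\frac{\|X\|_F^2}2-\frac{\|R\|^2}{2\sigma_i^2}+R'X\zeta-\sum_k\frac{|x_k|}2\,w_k'\Big(I-\frac{X'X}{x_k}\Big)w_k\Big\}.$$
For fixed $w$, this is proportional to the likelihood of $n$ observations from (A.1) with
$$\vartheta=\sigma_i^2\zeta,\qquad\Sigma^{-1}=I-\sum_k\operatorname{sign}(x_k)w_kw_k'-\sigma_i^2\zeta\zeta',\tag{B.10}$$
provided the last matrix is positive definite. It differs from $I$ by rank at most $d$, since $\zeta$ lies in the span of the $w_k$.

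Let $\mathcal W_i$ be the set of $w$ for which (B.10) meets the support conditions of the lemma. Let $\mathrm P_i$ be the probability law proportional to $q_i1\{w\in\mathcal W_i\}$. The mass is finite because $\det\Sigma$ is bounded on $\mathcal W_i$, and it is positive by Step 3. The law of $w$ under $\mathrm P_i$ is our $i$th prior.

**Step 2: integrating out $w$.** Let $\mathcal X$ be the set of $X$ for which the spectrum of $XX'$ lies in $J=[x_-,x_+]$. Let $\mathrm Q_i$ be the law proportional to $q_i1\{X\in\mathcal X\}$.

If $\tau_k<1$, then $x_k<0$. If $\tau_k>1$, then $\tau_k\le\varrho/2$, and
$$x_k-x_+=\frac{x_k}{\tau_k}\Big(1-\frac{\tau_k-1}\varrho\Big)\ge\frac{x_k}{2\Lambda}.$$
In either case, $0<(1-x/x_k)^{-1}\le2\Lambda$ on $[0,x_+]$. So for $X\in\mathcal X$, the matrix $S_k=(I-X'X/x_k)^{-1}$ satisfies $0\prec S_k\preceq2\Lambda I$. All but $n$ of its eigenvalues equal one.

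Define
$$h_i(x)=\sigma_i^{-2}-\sum_k\frac{t_{ik}\,x}{1-x/x_k}.$$
On $J$ we have $|h_i-1|\le5\Lambda\Gamma\le1/2$. Completing squares shows that $\mathrm Q_i$ is well defined and has the following form:

- Given $(X,R)$, the $w_k$ are independent $N(m_k,S_k/|x_k|)$, with $m_k=(t_{ik}/|x_k|)^{1/2}S_kX'R$.
- Given $X$, the vector $R$ is $N(0,h_i(XX')^{-1})$.
- The density of $X$ is proportional to $\det h_i(XX')^{-1/2}$ times a function that does not depend on $i$.

**Step 3: $\mathcal W_i$ is likely under $\mathrm Q_i$.** Condition on $X\in\mathcal X$. Then $\mathrm E\|X'R\|^2\le4Mn$, and
$$\mathrm E\|\zeta\|^2\le\frac\Gamma M(N+2\Lambda n)+\Big(\frac{2\Lambda\Gamma}M\Big)^24Mn\le C\Gamma .$$
So $\|\zeta\|^2\le C\Gamma$ with probability at least $0.999$.

Take any set of indices with $|x_k|\ge N$. Collect the corresponding $w_k$ and $m_k$ as the columns of matrices $\mathbf W$ and $\mathbf m$, and put $\mathbf W_0=\mathbf W-\mathbf m$. For these indices,
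$$\|S_k/x_k\|\le2\Lambda/N,\qquad\|S_k/x_k\|_F^2\le5/N,\qquad\mathrm E\|\mathbf m\|_F^2\le16\Gamma .$$
The mean of $\mathbf W_0'\mathbf W_0$ is diagonal with entries $\operatorname{tr}S_k/|x_k|$, and each entry of $\mathbf W_0'\mathbf W_0$ has variance at most $10/N$. Also $\mathrm E\|\mathbf W_0'\mathbf m\|_F^2\le32d\Lambda\Gamma/N$. By Markov's inequality, with probability at least $0.999$,
$$\|\mathbf W\|^2\le\max_k\frac{\operatorname{tr}S_k}{|x_k|}+C\Big(\frac d{\sqrt N}+\Gamma\Big).\tag{B.11}$$
Here $d/\sqrt N\le n^{-1/4}/\Lambda$ and $\Gamma\le c_1/\Lambda$.

Apply (B.11) to the indices with $x_k>0$, if there are any. They satisfy $x_k\ge M/(1-1/\Lambda)$, so
$$\frac{\operatorname{tr}S_k}{x_k}\le1-\frac1\Lambda+\frac{2\Lambda n}N\le1-\frac{49}{50\Lambda}.$$
With the bound on $\zeta$, this shows that the matrix in (B.10) is at least $I/(2\Lambda)$, for small $c_1$ and large $n$. Thus (B.8) holds.

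If all $\tau_k\in[1-\eta,1)$, then $|x_k|\ge N/(2\eta)$ and $S_k\preceq I$. Applying (B.11) to all indices gives the additional support condition. In all cases, $\mathrm Q_i(\mathcal W_i)\ge0.99$.

**Step 4: $\mathcal X$ is likely under $\mathrm P_i$.** Fix $w\in\mathcal W_i$ and work in an eigenbasis of $\Sigma$. By (B.8), there are standard Gaussian matrices $Z_1$ and $Z_2$, with $N-d$ and $d$ columns, such that
$$Z_1Z_1'\preceq XX'\preceq Z_1Z_1'+2\Lambda Z_2Z_2'.$$
By (F2), with probability at least $0.99$, the smallest eigenvalue is at least $x_-$ and the largest is at most $(\sqrt N+1.1\sqrt n)^2+2.42\Lambda n\le x_+$.

By construction, $\mathrm P_i(\,\cdot\mid\mathcal X)=\mathrm Q_i(\,\cdot\mid\mathcal W_i)$. Hence $\mathrm P_i$ and $\mathrm Q_i$ are within $0.02$ in total variation.

**Step 5: comparing $\mathrm Q_0$ and $\mathrm Q_1$.** For $x\in J$ we have $|x/(x-M)-1|\ge\varrho$. By (B.9),
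$$|h_1(x)-h_0(x)|=\Big|g\Big(\frac x{x-M}\Big)\Big|\le\frac{c_1}{d\sqrt n}.$$
The Kullback–Leibler divergence between the two conditional laws of $R$ given $X$ is therefore at most $Cc_1^2$. Their total variation distance is at most $0.01$.

The ratio of the two densities of $X$ is proportional to $\exp\{-\frac12\operatorname{tr}\psi(XX')\}$, where $\psi=\log(h_1/h_0)$. Extend $\psi$ continuously by constants outside $J$. The ratio $h_1/h_0$ is rational of degree at most $d$, so it is either constant or takes each value at most $d$ times. Hence $V_\psi\le2d\sup_J|\psi|\le Cc_1/\sqrt n$.

Under $\mathrm P_i$ we may write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. By (F5),
$$|\operatorname{tr}\psi(XX')-\operatorname{tr}\psi(ZZ')|\le dV_\psi .$$
Replacing one row of $Z$ changes $ZZ'$ by rank at most two. The Efron–Stein inequality thus gives $\operatorname{Var}\{\operatorname{tr}\psi(ZZ')\}\le2nV_\psi^2$. For small $c_1$, the event
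$$\mathcal A=\big\{|\operatorname{tr}\psi(XX')-\mathrm E\operatorname{tr}\psi(ZZ')|\le0.01\big\}$$
therefore has probability at least $0.99$ under each $\mathrm P_i$, and at least $0.97$ under each $\mathrm Q_i$.

Conditionally on $\mathcal A$, the two $\mathrm Q$-densities of $X$ have a ratio between $e^{-0.01}$ and $e^{0.01}$. So the two $\mathrm Q$-laws of $X$ are within $0.08$. Adding the errors, the laws of $(X,R)$ under $\mathrm P_0$ and $\mathrm P_1$ are within $0.04+0.08+0.01<1/2$. ∎

### B.7. Proof of Theorem 3.4

**The bound (3.3).** Take $\Sigma=\mu_pI$ and rescale the regressors to unit variance. The term $n^{-1/2}$ follows from (A.2) with $\vartheta=0$ and $\sigma^2\in\{1,1+c/\sqrt n\}$.

For the second term, compare $(\vartheta,\sigma^2)=(0,1)$ with the following prior. Let $A=\frac12\wedge\frac s{2n}\log(1+\frac p{2s^2})$. Set $\sigma^2=1-A$, and let $\vartheta$ have entries $\sqrt{A/s}$ on a uniformly chosen set of size $s$. If $\vartheta^*$ is an independent copy, then
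$$1+\chi^2=\mathrm E(1-\vartheta'\vartheta^*)^{-n}\le\mathrm Ee^{2n\vartheta'\vartheta^*}\le\exp\Big\{\frac{s^2}p\big(e^{2nA/s}-1\big)\Big\}\le e^{1/2}.$$
The middle bound compares the hypergeometric overlap with a binomial. The total variation distance is below $1/2$, so (A.2) applies.

**The bound (3.4).** Let $\lambda=c_2m/\mu_N$ and $\Lambda=1\vee\lambda$, where $c_2\le1/10$ is a small constant. Then $c_2\le\lambda\le c_2\sqrt{N/n}$. Let $A$ be $c_3$ times the right side of (3.4), and take
$$g(\tau)=\frac A{T_d(1-2\tau/\lambda)},\qquad g(0)=A .$$
With $u_k=(2k-1)\pi/(2d)$, its poles and residues satisfy
$$\tau_k=\lambda\sin^2(u_k/2),\qquad|g_k|=\frac{A\lambda\sin u_k}{2d}.$$
Decreasing $c_2$ slightly if necessary, no pole equals one. Since $\sin(u_k/2)\ge(2k-1)/(2d)$,
$$\Gamma\le\frac A{d\lambda}\sum_k\frac1{\sin^{3}(u_k/2)}\le\frac{9Ad^2}\lambda\le\frac{9c_3}{c_2}\,r^2\mu_N .$$
Also $\Lambda r^2\mu_N\le r^2m\le2b\le2$. Hence $\Lambda\Gamma\le c_1$ for small $c_3$.

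If $|\tau-1|\ge\varrho$, then (B.7) gives $|1-2\tau/\lambda|\ge2e\ell_N/m$ for small $c_2$. Therefore
$$|g(\tau)|\le A(2e\ell_N/m)^{-d}\le c_32^{-d}/\sqrt n\le c_1/(d\sqrt n).$$
So Lemma B.1 applies.

Multiply its regressors by $\sqrt{\mu_N/2}$, and divide $\vartheta$ by the same number. At most $d$ eigenvalues now exceed $\mu_N$, and none exceeds $\Lambda\mu_N\le m\le\mu_d$. Also $\|\vartheta\|^2\le2C\Gamma/\mu_N\le r^2$ for small $c_3$. Append $p-N$ independent regressors with variance $\mu_p$ and zero coefficients. The resulting covariance obeys the envelope, and (A.2) gives $\mathcal R\gtrsim A$. ∎

### B.8. Proof of Theorem 3.5

Choose $N$ with $\ell_N\ge c_0\ell$.

**Part 1.** The two conditions say that $a+b=O(n^{-1/2})$. Sufficiency follows from Theorem 3.3.

For necessity, note that $\mathcal R$ is nondecreasing in $s$ and $r$. Suppose $\sqrt na\to\infty$ along a subsequence. If $s\le p^{1/2-c_0}$, apply (3.3). If $p\ge n^{1+c_0}$, apply it with $s\wedge\lceil\sqrt n\rceil$ in place of $s$. In both cases the logarithm in (3.3) is of order $\log p$, so $\sqrt n\mathcal R\to\infty$.

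Suppose instead that $\sqrt nb\to\infty$. Reducing $r$, we may assume $b\le1$. Let $m_1=\mu_1\wedge\ell_N\ge c_0\nu$ and $H=\sqrt nr^2m_1$. Then $H\to\infty$ and $H\le2\sqrt n$.

- If $\mu_N\le m_1/\sqrt H$, use (3.4) with $d=1$ and $m=m_1/\sqrt H$. It gives $\sqrt n\mathcal R\gtrsim\sqrt H$.
- Otherwise, use $d=\lceil\log H\rceil$ and $m=\mu_N$. This gives $\sqrt n\mathcal R\gtrsim\sqrt H/\log^2H$.

**Part 2.** The upper bound is Theorem 3.3, and (3.3) gives $\mathcal R\gtrsim\bar a$. Put $m=\mu_N\vee c_0\nu$. Then $c_0\nu\le m\le2\nu$, and $m\le\ell_N\wedge\mu_{\lceil\log n\rceil}$ by (C1) and (C2). It follows that $\log(e\ell_N/m)\asymp\log(e\ell/\nu)$.

Let $d$ be the smallest positive integer with $(e\ell_N/m)^d\ge\sqrt nb$. Then $d\le\lceil\log n\rceil$ and $d\lesssim L(n^{-1/2})$. Now (3.4) gives $\mathcal R\gtrsim b/L(n^{-1/2})^2$.

Finally, $L(\bar a)\asymp L(n^{-1/2})$ if $s\log p\le\sqrt n$ or $b\ge n^{c_0}\bar a$. If $b\le\bar a$, both sides are of order $\bar a$. ∎

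## Appendix C. Proof of Theorem 2.1

**Upper bound.** Use the envelope $\mu_j=3/2$, for which $\ell\asymp1$. In Section B.4, take $P(x)=(1-x)^{d-1}$. Then $\|\omega\|_1\le C^d$ by (B.5), and $\|\Sigma F(\Sigma)\|\le2\epsilon^{d-1}$.

Estimate each of the three residual variances by $\sum_j\omega_jS_j(0)$. Theorem 3.1 and Chebyshev's inequality show that, for $d\lesssim\log n$ and with probability at least $0.99$,
$$|S_j(0)-\sigma^2-\vartheta'\Sigma_{\kappa_j}\vartheta|\le C\sqrt{d/n}\qquad\text{for all }j\le d .$$
The error is therefore at most $C\epsilon^{d-1}+C^d/\sqrt n$. Take $d=1+\lceil\log n/(2\log(1/\epsilon))\rceil$ and use (3.2).

**Lower bound.** If $\epsilon<n^{-1/5}$, the claim follows from the parametric bound $\mathcal R\gtrsim n^{-1/2}$, proved in Section B.7 with an isotropic covariance.

Otherwise take $N=p$, so that $1+c\le\varrho\le C$. Let $\Lambda=1$, $\eta=\epsilon/8$, and
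$$d=\Big\lfloor\frac{\log n}{2\log(4\varrho/\eta)}\Big\rfloor\ge1,\qquad A=\frac{c_3T_d(2\varrho/\eta-1)}{d\sqrt n},\qquad g(\tau)=\frac A{T_d(1+2(\tau-1)/\eta)} .$$
The choice of $d$ ensures $A\le c_3$. The poles of $g$ lie in $(1-\eta,1)$, and its residues are at most $A\eta/(2d)$ in absolute value. Thus $\Gamma\le2c_3\eta$. If $|\tau-1|\ge\varrho$, then $|g(\tau)|\le c_3/(d\sqrt n)$.

For small $c_3$, Lemma B.1 provides priors with $\|\vartheta\|\le1$ and $\|\Sigma^{-1}-I\|\le\epsilon/2$. The latter implies $\|\Sigma-I\|\le\epsilon$. By (A.2) and the monotonicity of $T_d(y)/y^d$,
$$\mathcal R(\mathcal P_\epsilon)\gtrsim|g(0)|=\frac{c_3}{d\sqrt n}\cdot\frac{T_d(2\varrho/\eta-1)}{T_d(2/\eta-1)}\ge\frac{c_3\varrho^d}{d\sqrt n}\gtrsim\frac{\varrho^{d/2}}{\sqrt n}.$$
Since $d\asymp\log n/\log(1/\epsilon)$, the result follows. ∎
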